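# The Price of False Correlation in Offline Reinforcement Learning: $C$ or $C^H$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dataset covers an optimal policy up to a density ratio $C$, pessimistic offline reinforcement learning (RL) needs a number of trajectories that is linear in $C$. We ask whether a computationally efficient learner can match this rate, and settle the question for MDPs whose dynamics depend on the observation through an unknown decoder. For every decoder class and every fixed horizon $H$, the best exponent of $C$ for an efficient learner is exactly $1$, exactly $H$, or infinite. It is $1$ when regression and uncertainty quantification are both tractable, and a model-free algorithm attains it. It is $H$ when only regression is tractable, and then no efficient method improves on the exponent of a plain behavior cloning constraint. Under subexponential hardness of learning with errors, a single neuron already falls in the second case. For this class, offline RL requires computation exponential in the horizon even with constant $C$, constant accuracy and a uniform behavioral policy.

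## 1 Introduction

Offline RL selects a policy using value estimates fitted to a fixed dataset. The selection favors policies whose values happen to be overestimated. One remedy is to exclude out-of-distribution (OOD) actions by staying close to the behavioral policy [4]. A stronger remedy is pessimism, which penalizes uncertain estimates and requires only that one good policy be covered [2], [3].

Deng et al. [1] call the underlying problem *false correlation*. They argue that it is broader than the OOD action problem, because familiar actions can lead to unfamiliar states. They also argue that the practical obstacle to removing it is the estimation of uncertainty. Their algorithm, SCORE, combines an ensemble of critics with an annealed behavior cloning (BC) regularizer, and its analysis assumes that the ensemble supplies a valid uncertainty quantifier. This leaves a basic question open. If the critics can be fitted efficiently, how much of the statistical promise of pessimism can an efficient algorithm deliver?

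In this paper, we give an exact answer for MDPs with an unknown decoder. Let $C$ be the coverage coefficient of an optimal policy, and suppose that regression is tractable for the decoder class. Only two things can happen.

- **Uncertainty quantification is tractable.** Then $C^{1+o(1)}$ trajectories suffice, which is statistically optimal. This holds even if the given subroutines converge at slow polynomial rates. The algorithm needs no transition model, simulator or knowledge of the behavioral policy.
- **Uncertainty quantification is intractable.** Then every efficient learner needs $C^{H-o(1)}$ trajectories, and regression with a BC constraint achieves $C^H$. No ensemble of polynomial size and no annealing schedule lowers the exponent.

The two exponents agree at $H=1$, where only actions can be out of distribution. The gap at longer horizons is therefore the computational price of OOD states. We also show that this gap occurs for a single neuron, and that it persists when $C$ is constant.

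The characterization is unconditional. It concerns a fixed horizon and hides polynomial factors in the other parameters, whose degree may depend on $H$. The result for neurons uses a cryptographic assumption and lets the horizon grow.

## 2 Preliminaries

We first define the learning problem and decompose the suboptimality. We then introduce the two supervised tasks that determine its complexity. For a finite measure $P$, we write $Pg=\int g\,dP$ and denote its total mass by $|P|$.

### 2.1 The Offline RL Problem

A *decoder class* is a sequence $\Phi=(\Phi_d)_{d\ge2}$, where $\Phi_d$ is a nonempty set of maps $\{0,1\}^d\to\{0,\dots,d-1\}$. A *concept* is a Boolean function of the form $g\circ\phi$ with $\phi\in\Phi_d$.

A *$\Phi$-MDP* has horizon $H$, a finite action set $\mathcal A$, an initial state distribution and rewards in $[0,1]$. A state $s=(u,x)$ consists of a visible tag $u$ from a finite set $\mathcal U$ and an observation $x\in\{0,1\}^d$. For each step $h$ there is an unknown $\phi_h\in\Phi_d$ such that the law of $(r_h,s_{h+1})$ depends on $(s_h,a_h)$ only through the *latent cell*

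$$z_h=(u_h,\phi_h(x_h),a_h).$$

Put $Z=|\mathcal U||\mathcal A|$. Such an MDP has rank at most $Zd$. For every bounded $V$, the backup $\mathcal B_hV=\mathbb E[r_h+V(s_{h+1})\mid s_h,a_h]$ is a function of $z_h$.

The dataset consists of $N$ independent trajectories of a behavioral policy $\pi_\beta$. The learner and its output policy may query $\pi_\beta$, so we grant perfect behavior cloning. Let $J(\pi)$ be the expected return, $\mu_h^\pi$ the law of $(s_h,a_h)$ under $\pi$, and $\mu_h=\mu_h^{\pi_\beta}$. The coverage of $\pi$ is

$$C^\pi=\max_{h,s,a}\ \mu_h^\pi(s,a)/\mu_h(s,a).$$

Given $C$ and $\epsilon$, a *learner* must return $\widehat\pi$ with $\mathbb E[J(\pi^*)-J(\widehat\pi)]\le\epsilon$ whenever some optimal policy $\pi^*$ has $C^{\pi^*}\le C$.

Procedures are randomized circuits. Their size includes their inputs and the cost of evaluating the function they return. *Efficient* means of polynomial size, which includes every polynomial-time algorithm. Real numbers are handled to polynomially many bits, and we suppress the exponentially small rounding errors.

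**Definition 2.1 (Coverage Exponent).** Fix $H$. The exponent $e_\Phi(H)$ is the infimum of all $\alpha$ for which there are learners of size $\mathrm{poly}(d,Z,C,1/\epsilon)$ that use

$$N\le C^{\alpha}\,\mathrm{poly}(d,Z,1/\epsilon)$$

trajectories. It is infinite if there is no efficient learner.

### 2.2 Suboptimality Decomposition

Our algorithms produce critics $f_h(s,a)\in[0,H-h+1]$ and uncertainty flags $U_h(s,a)\in\{0,1\}$. As in [8], a flagged pair receives value zero:

$$V_h(s)=\max_a\,(1-U_h(s,a))f_h(s,a),\qquad V_{H+1}=0. \tag{1}$$

Let $\widehat\pi$ choose a maximizing action. Define the epistemic error $\iota_h=\mathcal B_hV_{h+1}-f_h$, and let $A_h$ be the event that none of the first $h$ pairs is flagged. The following is a variant of the decomposition used in [1], [2].

**Lemma 2.2 (Suboptimality Decomposition).** For every policy $\pi$,

$$J(\pi)-J(\widehat\pi)\le\underbrace{-\sum_h\mathbb E_{\widehat\pi}[\mathbf 1_{A_h}\iota_h]}_{\text{false correlation}}+\sum_h\mathbb E_\pi[\mathbf 1_{A_h}\iota_h]+HC^\pi\sum_h\mu_h(U_h=1). \tag{2}$$

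Coverage of $\pi$ relates the last two terms to the data distribution. It says nothing about the first.

### 2.3 Prediction and Pessimism

**Definition 2.3 (Regression).** $\Phi$ has *efficient regression* if a procedure of size $\mathrm{poly}(d,1/\eta)$ does the following for every $\phi\in\Phi_d$, every $[0,1]$-valued $\theta$ and every distribution $D$. From samples $x\sim D$ with binary labels of conditional mean $\theta(\phi(x))$, it returns a $[0,1]$-valued $f$ with $\mathbb E\,D|f-\theta\circ\phi|\le\eta$.

Randomized rounding extends this to labels in $[0,1]$. Repetition and validation with the squared loss make the guarantee hold with probability $1-\zeta$, at a cost polynomial in $\log(1/\zeta)$.

**Definition 2.4 (Uncertainty Quantifier).** $\Phi$ has an *efficient uncertainty quantifier* if a procedure of size $\mathrm{poly}(d,1/\xi)$ does the following for every concept $c$ and all distributions $D,D'$. From samples $(x,c(x))$ with $x\sim D$ and unlabeled samples from $D'$, it returns Boolean functions $\widehat c$ and $U$ with

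$$\mathbb E\,D(U=1)\le\xi,\qquad \mathbb E\,D'\big(|\widehat c-c|>U\big)\le\xi.$$

The quantifier assumed in [1], [2] must dominate the error at every input. Definition 2.4 asks for this only on most of a given query distribution, and only for noiseless labels. The task is known as PQ learning [5], [6].

## 3 The Price of False Correlation

Section 3.1 explains why regression cannot see the problem. Section 3.2 presents the algorithms, and Section 3.3 states the main results.

### 3.1 A Motivating Example

A driver must buy fuel at one of two stations, and one of them sells contaminated fuel. Contamination leaves a trace in the engine telemetry, but it causes a breakdown only if the whole route is driven at full speed. No logged customer of either station has done that. The log also contains fleet cars with clean fuel, which between them cover every leg at full speed.

Every step of the optimal policy is therefore covered. A critic that ignores the telemetry fits the log perfectly and gives both stations the same value. To choose correctly, the learner must notice that the telemetry after one station has a feature that fleet cars never show. No reward label reveals this feature. A learner that cannot detect it has to wait for a logged breakdown.

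### 3.2 False Correlation Reduction by Reweighting

**Detectors.** A *$\rho$-triple* $(c,D^0,D^1)$ consists of a concept and two distributions with $D^0c=0$ and $D^1c\ge\rho$. A *detector* reads samples from $D^0$ and $D^1$ and returns a Boolean function $\psi$. Its *advantage* is $\mathbb E[D^1\psi-D^0\psi]$.

We say that $\Phi$ has *efficient detectors* if, for all $d$ and $\rho$, some detector of size $\mathrm{poly}(d,1/\rho)$ has advantage at least $1/\mathrm{poly}(d,1/\rho)$ on every $\rho$-triple. An uncertainty quantifier supplies such detectors (Lemma A.1).

**From detectors to reliable critics.** A finite measure $P$ is *available at cost $W$* if each draw returns a point with sub-probability law $P/W$, and otherwise returns nothing. Discarding draws makes it available at any larger cost. Let $\sigma(t)=1/(1+e^{-t})$.

The next lemma combines weak detectors into a score $F$. The sign of $F$ flags uncertain inputs, and $\sigma(F)$ reweights the labeled data.

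**Lemma 3.1 (Transfer).** Suppose $\Phi$ has efficient regression and efficient detectors. For each $d$ and $\eta\in(0,1)$ there is $\tau(\eta)\ge1/\mathrm{poly}(d,1/\eta)$ with the following property.

Let $P$ and $Q$ be available at cost $W\ge1$, with $|Q|\le1$. Let points of $P$ carry labels in $[0,1]$ with conditional mean $\theta\circ\phi$. An efficient procedure, TRANSFER, makes $W\,\mathrm{poly}(d,1/\eta,\log(W/\zeta))$ draws and returns a score $F$ and a predictor $f$. With probability at least $1-\zeta$, the following hold for $P'=\sigma(F)P$.

- (a) $|P'|\le2$, and hence $P(F>0)\le4$.
- (b) For each latent value $v$, if $P'(\phi=v)<\tau(\eta)$ then $Q(\phi=v,\ F\le0)\le\eta$.
- (c) $Q\big[\mathbf 1\{F\le0\}\,|f-\theta\circ\phi|\big]\le\eta$.

Two features matter. The number of draws is nearly linear in $W$, and $\tau$ does not depend on $W$.

**Forward and backward passes.** We cannot sample the states that a new policy would visit. By (b), however, the reweighted data contain every latent cell that has appreciable unflagged mass under $Q$. Their logged successors can therefore serve as the queries at the next step. The weights are rebuilt at each step, so the factor $C$ does not compound.

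> **Algorithm 1: Pessimism by Reweighting**
>
> Set $B=8ZH^2C/\epsilon$ and $K_0=1$. Let $Q_1$ be the initial state distribution. Every call uses fresh trajectories.
>
> 1. For $h=1,\dots,H$:
>    - Set $\eta_h=\epsilon/(H^3ZdK_{h-1})$ and $K_h=2Z/\tau(\eta_h)$.
>    - For each $(u,a)$, call TRANSFER with $P=B\mu_h(u,\cdot,a)$, $Q=Q_h(u,\cdot)$, zero labels and accuracy $\eta_h$. Collect the scores into $F_h(s,a)$.
>    - Set $\nu_h=\frac{B}{2Z}\sigma(F_h)\mu_h$. Let $Q_{h+1}$ be the next-state measure of $\nu_h$.
> 2. For $h=H,\dots,1$:
>    - Repeat the calls of step $h$ with labels $(r_h+V_{h+1}(s_{h+1}))/H$. Collect the scores into $F'_h$.
>    - Multiply the predictors by $H$ and clip them to $[0,H-h+1]$ to obtain $f_h$.
>    - Set $U_h=\mathbf 1\{F_h>0\text{ or }F'_h>0\}$ and define $V_h$ by (1).
> 3. Return the greedy policy $\widehat\pi$.

All these measures are available at cost $B$, with one logged trajectory per draw. For $Q_{h+1}$, keep $s_{h+1}$ with probability $\sigma(F_h(s_h,a_h))/(2Z)$. The subroutines see only logged observations, and no target is invented for an unobserved action.

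**The behavior cloning baseline.** Without detectors, we flag a pair when $\pi_\beta(a\mid s)<1/B$. We then fit the critics backward by regression, on trajectories that are subsampled to undo the behavioral action probabilities. Lemma A.3 gives the details.

### 3.3 Theoretical Results

**The coverage exponent.** Our main result shows that one of these two algorithms has the optimal exponent whenever efficient learning is possible at all.

**Theorem 3.2 (Trichotomy).** For every decoder class $\Phi$ and every $H\ge1$,

$$e_\Phi(H)=\begin{cases}1&\text{if $\Phi$ has efficient regression and an efficient uncertainty quantifier,}\\ H&\text{if $\Phi$ has efficient regression but no efficient uncertainty quantifier,}\\ \infty&\text{if $\Phi$ has no efficient regression.}\end{cases}$$

Algorithm 1 attains the first exponent, and the BC baseline attains the second.

In particular, suppose that some efficient learner uses $C^{H-0.01}\,\mathrm{poly}(d,Z,1/\epsilon)$ trajectories at a single horizon $H$. Then the exponent $1$ is attainable at every horizon. The original learner need not compute any uncertainty explicitly.

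The gap is computational. If $\log|\Phi_d|\le\mathrm{poly}(d)$, least squares gives regression with polynomially many samples, and maximizing the empirical value of $D^1c-D^0c$ over concepts gives a detector. With unlimited computation, Algorithm 1 therefore always has exponent $1$. These subroutines are efficient when $\Phi_d$ consists of polynomially many efficiently computable decoders.

**A single neuron.** A *neuron* is a decoder $\mathbf 1\{w\cdot x\ge t\}$ with $w\in\{-1,0,1\}^d$ and integer $t\in[-d,d+1]$. Neurons have efficient regression (Lemma A.5).

Conjunctions are neurons, and PQ learning of conjunctions implies PAC learning of DNF formulas [6]. Hence conjunction decoders already have exponent $H$, unless DNF formulas can be learned by polynomial-size circuits. For general neurons we obtain a stronger statement from learning with errors (LWE) [10].

**Assumption 3.3 (Subexponential LWE).** There are $\kappa\in(1/2,1)$, moduli $4\le q\le\mathrm{poly}(k)$ and noise laws on the integers $|e|<q/8$ such that the following holds for all large $k$. For a uniform secret $\mathbf z\in\mathbb Z_q^k$, no circuit of size $2^{k^\kappa}$ distinguishes independent samples $(\mathbf a,\langle\mathbf a,\mathbf z\rangle+e)$, with $\mathbf a$ uniform, from uniform samples with advantage above $2^{-k^\kappa}$.

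**Theorem 3.4 (Constant Coverage).** Under Assumption 3.3, neurons have $e_\Phi(H)=H$ for every $H$.

Moreover, for infinitely many $d$ there is a family of neuron MDPs with horizon $\omega(\log d)\le H\le O(\log^2d)$, three actions, $O(H)$ tags, returns in $[0,1]$, a uniform behavioral policy and $C^{\pi^*}\le36$, such that:

- (a) with unlimited computation, $O(d)$ trajectories suffice to find an optimal policy with probability $0.99$;
- (b) every procedure of size at most $2^{H/10}$ has expected suboptimality above $1/10$ on some member.

These MDPs have no OOD actions. The lower bound is superpolynomial in $d$, and its dependence on $H$ is tight up to the constant in the exponent. Indeed, taking $U_h=0$ in (2) shows that fitted Q-iteration is polynomial in $d$, $Z$, $H$, $1/\epsilon$ and $\max_\pi C^\pi$, as in [9]. Here $\max_\pi C^\pi\le3^H$.

All proofs are in Appendix A.

## 4 Related Work

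Guarantees under single-policy coverage are known for linear models [2] and for general function classes [3], [11]. The general results rely on optimization over version spaces or on minimax oracles, and recent work on parametric actors takes a pessimistic critic as given [12]. Ensembles have been justified in linear and neural tangent models [13], [14]. Under all-policy coverage, regression suffices [9], [17]. The lower bound of [16] under partial coverage is information-theoretic and uses weaker representation conditions than ours. To our knowledge, no earlier work determines the dependence on coverage that efficient learners can attain.

The closest computational results concern online RL. Golowich et al. [17] separate exploration from regression. Rohatgi and Foster [7] identify a minimal oracle for exploration in block MDPs and show that regression is insufficient for exploration in low-rank MDPs. We take from [7] the decoder model, the regression primitive and the idea of placing a hard halfspace problem at each step. Lemma A.6 adapts the polynomial threshold constructions of [18], [19], [20].

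PQ learning was introduced in [5]. Kalai and Kanade [6] relate it to reliable learning, and we use their idea of slicing the domain by the current prediction. Klivans et al. [21] obtain PQ learners by boosting weak distinguishers. Our reweighting is also related to dense model constructions [22] and to the forward estimation of clipped occupancies in [15], which uses density features. Lemma 3.1 adds noisy labels, a cost nearly linear in $W$, and the domination property (b), which removes the need for a simulator. The hybrid argument in Lemma A.4 follows the reduction from learning to refutation in [23].

## 5 Conclusion

For MDPs with an unknown decoder, an efficient offline learner pays for coverage either once or at every step. The tractability of uncertainty quantification decides which. This gives a precise form to the view in [1] that false correlation goes beyond OOD actions and that uncertainty estimation is the main obstacle. It also shows that the quantifier assumed there cannot in general be obtained from the ability to fit critics.

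Three limitations remain. The polynomial factor in Algorithm 1 has degree $2^{O(H)}$, and we do not know which supervised task characterizes polynomial dependence on the horizon. The reduction from detectors to learners is non-uniform, although both algorithms are uniform given their subroutines. Finally, we treat finite action sets only.

## Appendix A: Theoretical Analyses and Proofs

### A.1 Proof of Theorem 3.2

We first state four lemmas. Their proofs are in Section A.3.

**Lemma A.1 (Quantifiers and Detectors).** An efficient uncertainty quantifier gives efficient detectors. If $\Phi$ has efficient regression, the converse also holds.

**Lemma A.2 (Reweighting).** With efficient regression and detectors, Algorithm 1 is efficient for fixed $H$ and uses $C\,\mathrm{poly}(d,Z,1/\epsilon,\log C)$ trajectories. With probability at least $1-\epsilon/H$, it satisfies $J(\pi)-J(\widehat\pi)\le3\epsilon$ for every $\pi$ with $C^\pi\le C$.

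**Lemma A.3 (Behavior Cloning).** With efficient regression alone, the same guarantee can be achieved efficiently with $C^H\,\mathrm{poly}(d,Z,1/\epsilon)$ trajectories.

The fourth lemma uses a formal version of the example in Section 3.1.

**The hard MDP.** Fix $H\ge2$, an integer $L\ge1$ and $p\in(0,1/3]$, and put $M=L+H-1$. The tags are $0,\dots,M$ and the actions are $0,1,2$. In every state, $\pi_\beta$ plays these actions with probabilities $p,p,1-2p$. An instance is specified by a bit $b$ and $\rho$-triples $(c_h,D_h^0,D_h^1)$ for $h=2,\dots,H$.

- The initial state is fixed. An action $a\in\{0,1\}$ pays $1/2$ and draws independently $u_2\sim\mathrm{Unif}\{1,\dots,L\}$ and $x_2\sim D_2^{a\oplus b}$.
- At the initial state, action $2$ pays nothing and draws independently $u_2\sim\mathrm{Unif}\{1,\dots,M\}$ and $x_2\sim D_2^0$.
- At steps $h\ge2$, action $0$ keeps the tag and the other actions replace it by $\max(u_h-1,0)$. For $2\le h<H$, the next observation is $x_{h+1}\sim D_{h+1}^{c_h(x_h)}$.
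- The only further reward is $r_H=\frac12\mathbf 1\{u_{H+1}>0\}(1-c_H(x_H))$, where $u_{H+1}$ is the tag after the last action.

This is a $\Phi$-MDP. Define $\delta=p\cdot\Pr[\mathrm{Bin}(H-1,1-p)<L]$.

**Lemma A.4 (Learners Yield Detectors).** Every instance has an optimal policy with coverage at most $3M/(Lp)$.

Suppose a procedure of size $T$ uses $N\le1/(8\delta)$ trajectories and has expected suboptimality at most $\rho^{H-1}/8$ on every instance. Then, for every finitely supported distribution over $\rho$-triples, some deterministic detector of size $O(T)$ has average advantage at least $1/(8HN)$. It reads $N$ samples from each distribution.

*Proof of the theorem.*

**Upper bounds.** Lemma A.3 gives $e_\Phi(H)\le H$ under efficient regression. With an efficient quantifier as well, Lemmas A.1 and A.2 give $e_\Phi(H)\le1$.

**The exponent is at least 1.** Consider three initial actions, of which $0$ and $1$ are each logged with probability $1/C$. One of these two, chosen uniformly, pays $1$, and the other actions pay nothing. Later steps have a fixed state, zero reward and a deterministic behavioral action. An optimal policy has coverage $C$.

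If $N\le C/4$, then with probability at least $1/2$ neither rare action is logged, so the expected suboptimality is at least $1/4$. Letting $C$ grow gives $e_\Phi(H)\ge1$.

**An exponent below $H$ yields a quantifier.** Suppose that $\Phi$ has efficient regression and that some efficient learner has exponent $\alpha<H$. Then $H\ge2$. Given $d$ and $\rho$, take

$$L=1,\qquad \epsilon=\rho^{H-1}/8,\qquad C=3H/p.$$

Now $\delta=p^H$, so $N\delta\le p^{H-\alpha}\,\mathrm{poly}(d,1/\rho)$. Some $p=1/\mathrm{poly}(d,1/\rho)$ makes this at most $1/8$. The learner then has size $T=\mathrm{poly}(d,1/\rho)$, and Lemma A.4 applies with advantage $\gamma=1/(8HN)$.

There are finitely many deterministic detectors of the size given by that lemma. By the minimax theorem, some mixture of them has advantage at least $\gamma$ on every $\rho$-triple.

View each detector as a Boolean function of its $2N$ samples and one query point, so that it has $2^{(2N+1)d}$ possible inputs. By Hoeffding's inequality and a union bound, some list of $O(Nd/\gamma^2)$ detectors approximates the mixture within $\gamma/4$ on all inputs. A uniform choice from this list is an efficient detector with advantage at least $\gamma/2$. Lemma A.1 now gives an efficient quantifier.

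**A finite exponent yields regression.** Take a regression problem with $1/\eta$ an integer. For each $t\in\{\eta,2\eta,\dots,1\}$, form an MDP with initial observation $x\sim D$, where action $1$ pays the label and action $0$ pays $t$. Later steps have a fixed state and zero reward. Under uniform behavior we have $C\le2$, and labeled samples simulate the dataset.

Run the learner with $\epsilon=\eta^2$. Let $\widehat a_t(x)$ be the first action of its policy, with the policy's coins fixed at random, and put $f=\eta\sum_t\widehat a_t$.

With optimal actions, $f$ would be within $\eta$ of $\theta\circ\phi$. For each $x$, at most two thresholds satisfy $|t-\theta(\phi(x))|<\eta$. For each $t$, a wrong action with a gap of at least $\eta$ occurs with probability at most $\epsilon/\eta$. Hence $\mathbb E\,D|f-\theta\circ\phi|\le4\eta$, which completes the proof. ∎

### A.2 Proof of Theorem 3.4

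**Lemma A.5 (Neuron Regression).** Neurons have efficient regression.

**Lemma A.6 (Hidden Triples).** Under Assumption 3.3, for all large $k$ there are a dimension $d$ with $\log d=\Theta(\sqrt k\log^{3/2}k)$ and a finitely supported distribution over $(1-2/k^2)$-triples of neurons with the following property. No detector of size $2^{k^\kappa/2}$ has average advantage above $2^{1-k^\kappa}$.

*Proof of the theorem.* Since $\kappa>1/2$, every polynomial in $d$ is $2^{o(k^\kappa)}$. Lemma A.6 therefore excludes efficient detectors. Lemmas A.1 and A.5 and Theorem 3.2 give $e_\Phi(H)=H$.

For the second claim, use the hard MDP with

$$p=1/3,\qquad L=\lfloor k^\kappa\rfloor,\qquad H=3L+1,\qquad\rho=1-2/k^2.$$

The behavioral policy is uniform and $H$ lies in the stated range. Since $M=4L$, the coverage is at most $36$.

For (a), note that there are $2^{O(d)}$ neurons. With probability $0.99$, $O(d)$ trajectories estimate the mean of every neuron on $x_2$, after each initial action, within $1/10$. Actions $b$ and $2$ induce the same law of $x_2$, whereas actions $1-b$ and $2$ differ by at least $\rho$ on some neuron. This identifies $b$, and playing $b$ followed by zeros is optimal.

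For (b), Hoeffding's inequality gives $\delta\le e^{-2L/3}$. A procedure of size $T\le2^{H/10}$ has $N\le T$, so $N\delta\to0$. Also $\rho^{H-1}\to1$, so $\rho^{H-1}/8\ge1/10$ for large $k$.

If the procedure had expected suboptimality at most $1/10$ on all instances, Lemma A.4 would give a detector of size $O(2^{0.3k^\kappa})$ and average advantage at least $2^{-0.3k^\kappa-O(\log k)}$. This contradicts Lemma A.6. ∎

### A.3 Proofs of Lemmas

#### A.3.1 Proof of Lemma 2.2

Let $A_0$ be the sure event. By (1), $\mathbf 1_{A_{h-1}}V_h(s_h)\ge\mathbf 1_{A_h}f_h(s_h,a_h)$, with equality under $\widehat\pi$. Moreover,

$$\mathbb E_\pi[\mathbf 1_{A_h}f_h]=\mathbb E_\pi\big[\mathbf 1_{A_h}\big(r_h+V_{h+1}(s_{h+1})-\iota_h\big)\big].$$

Summing over $h$ gives

$$\mathbb E\,V_1(s_1)\ge\sum_h\mathbb E_\pi[\mathbf 1_{A_h}(r_h-\iota_h)],$$

again with equality for $\widehat\pi$. Finally, for every policy,

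$$0\le J(\pi)-\sum_h\mathbb E_\pi[\mathbf 1_{A_h}r_h]\le H\sum_h\mu_h^\pi(U_h=1).$$

Use the lower bound for $\widehat\pi$ and the upper bound for $\pi$. ∎

#### A.3.2 Proof of Lemma 3.1

**Sampling.** If $P$ is available at cost $W$ and $0\le g\le1$, rejection sampling from the normalization of $gP$ takes $W/Pg$ draws per sample on average. Suppose $Pg\le\Lambda$. Then regression to error $\eta'$ under the measure $gP$ takes

$$W\,\mathrm{poly}(d,\Lambda/\eta',\log(1/\zeta)) \tag{3}$$

draws. Indeed, any predictor suffices when $Pg\le\eta'$, and otherwise the sampler finishes within this budget with the required probability.

**Parameters.** Put $m=\lceil4/\eta\rceil$ and $\rho=\eta/(4dm)$. Take a detector for $\rho$-triples that reads $n$ samples from each distribution and has advantage at least $\gamma$. Define

$$\tau=\frac{\rho\gamma}{8(n+1)},\qquad\Delta=\frac{\rho\gamma}8,\qquad\Lambda=1+\ln(1+W),\qquad t=\frac{\Delta}{8\Lambda}.$$

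The detector tolerates a small mass of $c$ under $D^0$. Its advantage is the mean of a $[-1,1]$-valued variable that involves $n+1$ draws from $D^0$. Conditioning $D^0$ on $c=0$ therefore changes the advantage by at most $2(n+1)D^0c$.

If $D^0c\le2\tau/\rho$ and $D^1c\ge\rho$, the advantage is thus at least $\gamma/2$. Since $D^1\psi-D^0\psi\le1$, this implies

$$\Pr\big[D^1\psi-D^0\psi\ge\gamma/4\big]\ge\gamma/4. \tag{4}$$

**The procedure.** Start from $F=-\ln W$. For the current $F$, write

$$P'=\sigma(F)P,\qquad Q'=\sigma(-F)Q,\qquad\Gamma(\psi)=Q'\psi-P'\psi.$$

Each round uses fresh draws and has three steps.

1. Fit $f$ with $P'|f-\theta\circ\phi|\le\tau\eta/8$. Partition $[0,1]$ into $m$ intervals of equal length, and let $X_1,\dots,X_m$ be their preimages under $f$.
2. Form a list of candidates. It contains $-1$ and $\pm\mathbf 1_{X_j}$ for all $j$. It also contains $\mathbf 1_{X_j}\psi$ for the outputs $\psi$ of repeated detector runs, where $D^0$ and $D^1$ are the normalized restrictions of $P'$ and $Q'$ to $X_j$. A run is abandoned if it exceeds a sampling budget that suffices when both restrictions have mass at least $\rho/2$.
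3. Estimate $\Gamma$ within $\Delta/4$ for every candidate. If some candidate $\psi$ has an estimate of at least $3\Delta/4$, replace $F$ by $F+t\psi$. Otherwise return $(F,f)$.

**Termination and cost.** Let $\ell(y)=\ln(1+e^y)$ and $\Psi(F)=P\ell(F)+Q\ell(-F)$. Since $|P|\le W$ and $|Q|\le1$, initially $\Psi\le\Lambda$. Since $\sigma\le\ell$, we always have $|P'|+|Q'|\le\Psi(F)$.

We have $\ell'=\sigma$, $\ell''\le\sigma$, and $\sigma(y+y')\le e\,\sigma(y)$ for $|y'|\le1$. An accepted candidate has $|\psi|\le1$ and $\Gamma(\psi)\ge\Delta/2$. As long as $\Psi(F)\le\Lambda$, Taylor's theorem gives

$$\Psi(F+t\psi)\le\Psi(F)-t\Gamma(\psi)+2t^2\Lambda\le\Psi(F)-\frac{\Delta^2}{32\Lambda}.$$

Thus $\Psi\le\Lambda$ throughout, and there are at most $32\Lambda^2/\Delta^2$ updates.

To estimate $P'\psi$, average $W\sigma(F(x))\psi(x)$ over draws, counting empty draws as zero. This variable is bounded by $W$ in absolute value and has second moment at most $W\Lambda$. By Bernstein's inequality, $O(W\Lambda\Delta^{-2})$ draws suffice, up to a logarithmic confidence factor. The same holds for $Q'\psi$.

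Step 1 is covered by (3). By (4), $O(1/\gamma)$ detector runs, times a logarithmic factor, include a successful run on each slice where the hypotheses of (4) hold. A union bound over all rounds gives failure probability $\zeta$ with the stated number of draws.

**Correctness.** At termination, every candidate has $\Gamma<\Delta$. The candidate $-1$ gives $|P'|<|Q'|+\Delta\le2$. Since $\sigma(F)>1/2$ on $\{F>0\}$, (a) follows.

We claim that, for all $j$ and $v$,

$$P'(X_j,\ \phi=v)<\tau\quad\Longrightarrow\quad Q'(X_j,\ \phi=v)<\rho. \tag{5}$$

Suppose not, and put $p_j=P'(X_j)$ and $q_j=Q'(X_j)$. Then $\rho\le q_j\le1$. The candidates $\pm\mathbf 1_{X_j}$ give $|p_j-q_j|<\Delta$, so $p_j\ge\rho/2$.

For the concept $c=\mathbf 1\{\phi=v\}$, the normalized restrictions satisfy $D^0c\le2\tau/\rho$ and $D^1c\ge\rho$. Some run therefore succeeded in the sense of (4), and its output satisfies

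$$\Gamma(\mathbf 1_{X_j}\psi)=q_jD^1\psi-p_jD^0\psi\ge\rho\gamma/4-|p_j-q_j|>\Delta.$$

This contradicts termination and proves (5).

On $\{F\le0\}$ we have $Q\le2Q'$. Summing (5) over $j$ gives (b), because $2m\rho\le\eta$.

For (c), call $(j,v)$ *far* if $\theta(v)$ is more than $\eta/4$ away from the $j$th interval. By step 1 and Markov's inequality, each far pair has $P'$-mass below $\tau$. By (5), the far pairs together have unflagged $Q$-mass at most $2dm\rho=\eta/2$. On every other pair, $|f-\theta\circ\phi|\le\eta/2$. This proves (c). ∎

#### A.3.3 Proof of Lemma A.1

Given a $\rho$-triple, label the samples of $D^0$ with zero, which is their correct label. Run the quantifier with $D=D^0$, $D'=(D^0+D^1)/2$ and $\xi=\rho/10$, and return $\psi=\max(\widehat c,U)$. Then $\mathbb E\,D^0\psi\le3\xi$ and $\mathbb E\,D^1\psi\ge\rho-2\xi$. The advantage is at least $\rho/2$.

Conversely, apply Lemma 3.1 with $W=8/\xi$, $P=WD$, $Q=D'$, labels $c(x)$, $\eta=\xi/4$ and $\zeta=\xi/2$. Return $U=\mathbf 1\{F>0\}$ and $\widehat c=\mathbf 1\{f\ge1/2\}$. On success, (a) and (c) bound both probabilities in Definition 2.4 by $\xi/2$. Failure adds at most $\xi/2$ to each expectation. ∎

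#### A.3.4 Proof of Lemma A.2

Give each of the $2HZ$ calls failure probability $\epsilon/(2H^2Z)$, and suppose that all succeed. Part (a) of Lemma 3.1 gives $|\nu_h|\le1$, so $|Q_{h+1}|\le1$ and the subsequent calls are legitimate. It also gives $\mu_h(U_h=1)\le8Z/B$. The last term of (2) is therefore at most $\epsilon$.

Call a latent cell $z$ at step $h$ *represented* if $\nu_h(z)\ge1/K_h$. Let $G_h$ be the event that $z_h$ is represented, and let $G_0$ be the sure event.

Fix any policy $\pi$, covered or not. It reaches a represented cell $z$ at step $h-1$ with probability at most $1\le K_{h-1}\nu_{h-1}(z)$. The law of the next state depends only on that cell. Hence, for every $g\ge0$,

$$\mathbb E_\pi[\mathbf 1_{G_{h-1}}g(s_h,a_h)]\le K_{h-1}\sum_aQ_h\,g(\cdot,a). \tag{6}$$

For $h=1$, this holds by the choice of $Q_1$.

Part (b) applies to each unrepresented cell, and there are at most $Zd$ cells. Together with (6), this gives

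$$\Pr_\pi(G_{h-1},\ U_h=0,\ G_h^c)\le K_{h-1}Zd\,\eta_h=\epsilon/H^3.$$

Considering the first unrepresented cell on the trajectory, we obtain

$$\Pr_\pi(A_h\cap G_{h-1}^c)\le(h-1)\epsilon/H^3.$$

In the backward pass, the labels have conditional mean $\mathcal B_hV_{h+1}/H$, which is a function of the latent cell. Clipping cannot increase the error. Part (c) and (6) therefore give

$$\mathbb E_\pi[\mathbf 1_{G_{h-1}}(1-U_h)|\iota_h|]\le K_{h-1}ZH\eta_h\le\epsilon/H^2.$$

Since $|\iota_h|\le H$, the last two bounds imply $\mathbb E_\pi[\mathbf 1_{A_h}|\iota_h|]\le\epsilon/H$. This holds for all policies at once, including $\widehat\pi$. Each of the first two terms of (2) is thus at most $\epsilon$.

By induction on $h$, both $1/\eta_h$ and $K_h$ are polynomial in $d$, $Z$ and $1/\epsilon$, with degree $2^{O(h)}$. Neither depends on $C$. Every call has cost $W=B$, so Lemma 3.1 gives the stated number of trajectories. ∎

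#### A.3.5 Proof of Lemma A.3

Use the same $B$, and let $U_h=\mathbf 1\{\pi_\beta(a\mid s)<1/B\}$. Then $\mu_h(U_h=1)\le Z/B$, so the last term of (2) is at most $\epsilon$.

For the regression at step $h$, accept a logged trajectory with probability

$$\prod_{j\le h}\frac{1-U_j(s_j,a_j)}{B\,\pi_\beta(a_j\mid s_j)}\le1.$$

Let $R_h$ be $B^h$ times the sub-probability law of the accepted pair $(s_h,a_h)$. This measure is available at cost $B^h$. It gives weight one to every unflagged action along a path. Hence $|R_h|\le Z^h$, and $\mathbb E_\pi[\mathbf 1_{A_h}g]\le R_hg$ for all $\pi$ and all $g\ge0$.

Acceptance does not change the conditional law of $(r_h,s_{h+1})$. Working backward with fresh data, regress $(r_h+V_{h+1}(s_{h+1}))/H$ under $R_h$, separately for each $(u,a)$, to error $\epsilon/(ZH^2)$. Rescale and clip as in Algorithm 1.

Then $R_h|\iota_h|\le\epsilon/H$, and (2) gives the guarantee. By (3), the total number of trajectories is $B^H\,\mathrm{poly}(d,Z,1/\epsilon)$ for fixed $H$. ∎

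#### A.3.6 Proof of Lemma A.4

**Coverage.** The policy that plays $b$ and then always $0$ has return $1$, so it is optimal. Its density ratio at step 1 is $1/p$. At step $h\ge2$, it gives mass $D_h^0(x)/L$ to $(u,x,0)$ for $1\le u\le L$.

The behavioral policy starts with action $2$ with probability at least $1/3$, and then $x_h\sim D_h^0$. Given the intervening actions, the tag has been lowered at most $H-2$ times. It therefore equals each $u\in\{1,\dots,L\}$ with probability $1/M$. Thus $\mu_h(u,x,0)\ge pD_h^0(x)/(3M)$, which proves the coverage bound.

**A good policy identifies $b$.** Starting with action $2$ loses at least $1/2$. After action $1-b$, we have $c_H(x_H)=1$ with probability at least $\rho^{H-1}$, whatever actions follow. Any first action other than $b$ therefore loses at least $\rho^{H-1}/2$. By the assumed guarantee, the output policy starts with $b$ with probability at least $3/4$.

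From now on, let $b$ be uniform and let the triples be independent draws from the given distribution.

**Removing the informative rewards.** Replace each logged terminal reward by $\frac12\mathbf 1\{u_{H+1}>0\}$. This changes a trajectory only if $a_1=1-b$ and $u_{H+1}>0$, which has probability at most $\delta$. On the modified data, the procedure still starts with $b$ with probability at least $3/4-N\delta\ge5/8$. The tags, actions and modified rewards can now be generated without knowing $b$ or the observations.

**Hybrids.** Order the $(H-1)N$ observations at steps $2,\dots,H$ first by step and then by trajectory. In hybrid $t$, the first $t$ observations follow their true conditional laws. Each remaining observation is drawn independently from the distribution $D_h^0$ of its step.

The last hybrid is the modified dataset. Hybrid $0$ is independent of $b$, so the probability of starting with $b$ is at most $1/2$ there. For some $t$, this probability increases by at least $1/(8HN)$ from hybrid $t-1$ to hybrid $t$. Say that observation $t$ belongs to step $j$ and trajectory $i$.

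Let $\omega$ collect all the randomness other than the triple and the observations of step $j$, including the coins of the procedure and its policy. In both hybrids, earlier steps follow their true laws and later steps use $D_h^0$. Thus $\omega$ has the same law in both and is independent of the $j$th triple. It also determines which of $D_j^0$ and $D_j^1$ each observation at step $j$ is drawn from.

Fix a value of $\omega$ for which the increase is at least $1/(8HN)$. Observation $(j,i)$ must then come from $D_j^1$ in hybrid $t$, since otherwise the two hybrids would coincide.

The detector hard-wires $\omega$, fills the other observations of step $j$ from its samples, and places its query point at position $(j,i)$. It outputs $1$ if the resulting policy starts with $b$. Its size is $O(T)$, and its average advantage equals the increase. ∎

#### A.3.7 Proof of Lemma A.5

We use the argument of [24]. Neurons are closed under complement, so we may assume that $\theta(1)\ge\theta(0)$. Put $\bar x=(x,1)$. The target is $g(w^*\cdot\bar x)$ for some $w^*$ with $\|w^*\|_2\le3d$, where

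$$g(y)=\theta(0)+(\theta(1)-\theta(0))\min(1,\max(0,y)).$$

Guess $\theta(0)\le\theta(1)$ on a grid of width $\varsigma$. One guess gives a nondecreasing, 1-Lipschitz $\tilde g$ within $\varsigma$ of $g$.

Run projected online gradient descent for $n$ steps on the ball of radius $3d$, using the vectors $(\tilde g(w_i\cdot\bar x_i)-y_i)\bar x_i$. Its regret bound gives

$$\frac1n\sum_i\mathbb E\big[(\tilde g(w_i\cdot\bar x_i)-y_i)\,(w_i-w^*)\cdot\bar x_i\big]=O(d^{3/2}/\sqrt n).$$

By monotonicity and the Lipschitz property, the $i$th term is at least

$$\mathbb E\big(\tilde g(w_i\cdot\bar x)-\tilde g(w^*\cdot\bar x)\big)^2-O(\varsigma d^{3/2}).$$

Take $n$ and $1/\varsigma$ polynomially large, and select among all guesses and iterates by validation. ∎

#### A.3.8 Proof of Lemma A.6

For a uniform secret $\mathbf z$ and $i\in\{0,1\}$, let $E^i$ be the law of

$$y=(\mathbf a,\ \langle\mathbf a,\mathbf z\rangle+e+i\lfloor q/2\rfloor)\in\mathbb Z_q^{k+1}.$$

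Represent residues by $0,\dots,q-1$, and define the integer

$$S(y)=y_{k+1}+\sum_{l\le k}\big((-\mathbf z_ly_l)\bmod q\big).$$

Then $S\equiv e+i\lfloor q/2\rfloor\pmod q$. The residue of $S$ always lies in $(q/4,3q/4)$ under $E^1$, and never does under $E^0$.

The $k$ summands are independent and lie in $[0,q]$. By Hoeffding's inequality, their sum is within $q\sqrt{k\ln k}$ of its mean with probability at least $1-2/k^2$. On this event, $\lfloor S/q\rfloor$ lies in a set $I\subseteq\{0,\dots,k\}$ that depends only on $\mathbf z$ and has at most $m=\lceil2\sqrt{k\ln k}\rceil+3$ elements. Define

$$G=-\prod_{j\in I}\big(4S-(4j+1)q\big)\big(4S-(4j+3)q\big).$$

The integer $G$ is positive exactly when $S\in(jq+q/4,\ jq+3q/4)$ for some $j\in I$. Hence $E^0(G\ge1)=0$ and $E^1(G\ge1)\ge1-2/k^2$.

Encode each coordinate of $y$ by $q$ indicator variables. Then $S$ is linear in these variables. Each factor of $G$ has integer coefficients of total magnitude at most $R=8(k+1)q^2$. Thus $G$ has degree at most $2m$ and coefficients of magnitude at most $R^{2m}$.

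Let $x(y)$ list every monomial of degree at most $2m$ in the indicators, each repeated $R^{2m}$ times, and pad it with zeros to length $d=R^{4m}$. This map does not depend on $\mathbf z$, and $\log d=\Theta(\sqrt k\log^{3/2}k)$. We have $G=w\cdot x(y)$ for some $w\in\{-1,0,1\}^d$. Let $c=\mathbf 1\{w\cdot x\ge1\}$, and let $D^i$ be the law of $x(y)$ under $E^i$. These form a $(1-2/k^2)$-triple.

LWE samples can be converted into samples of either $D^i$ by adding the shift and applying $x(\cdot)$, at cost $\mathrm{poly}(d)$ each. Composing this conversion with a detector of size $2^{k^\kappa/2}$ gives a circuit of size below $2^{k^\kappa}$.

Replace the LWE samples by uniform ones. The shift then has no effect, so the detector's advantage becomes zero. By Assumption 3.3, each of the two acceptance probabilities that define the advantage changes by at most $2^{-k^\kappa}$. The original advantage is therefore at most $2^{1-k^\kappa}$. ∎
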